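# Necessary Conditions for Infinite-Dimensional Control Problems with Loss of Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a continuous function on a complete metric space under a closed target constraint in a reflexive Banach space. Fattorini and Frankowska obtained a nonzero Kuhn–Tucker multiplier when the variations near the solution cover a ball up to a compact set. We show that it suffices to cover the regular part of the ball, approximately and at a cost that grows like a power of the regularity scale. The admissible exponents are determined exactly. The solution is assumed to be regular, and the multiplier rule is obtained for limits of variations that obey a tame bound. Both restrictions are void in the setting of the original theorem. As an application we prove Pontryagin's principle for the inviscid Burgers equation with a point target, for regular optimal controls that satisfy an interiority condition along characteristics.

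**Key words.** Kuhn–Tucker conditions, Maximum principle, Finite codimension, Loss of derivatives, Nash–Moser method.

## 1. Introduction

This paper concerns the *abstract nonlinear programming problem* of Fattorini and Frankowska [FF]. The data are a complete metric space $V$, a real reflexive Banach space $E$, a closed set $Y\subset E$, and continuous maps $f\colon V\to E$, $f_0\colon V\to\mathbb R$. We seek necessary conditions for a solution $\bar u$ of

$$\text{minimize } f_0(u)\quad\text{subject to}\quad f(u)\in Y. \tag{1.1}$$

In control problems $u$ is a control, $f(u)$ is the final state, and $f_0(u)$ is the cost.

The main result of [FF] (Theorems 2.1 and 2.4 there, with $E$ a Hilbert space) provides a nonzero multiplier under a *finite codimension* hypothesis. Let $\Delta(p)$ be the closed convex hull of the variations of $(f_0(u),f(u)-y)$ at $p=(u,y)\in V\times Y$, and let $B$ be the unit ball of $\mathbb R\times E$. Along sequences of points $p$ approaching $(\bar u,f(\bar u))$, the hypothesis implies

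$$B\subset C\Delta(p)+Q,\qquad Q\text{ compact}. \tag{1.2}$$

The theory was carried to Banach spaces in [Fr], [F1], and [LY]. For convex targets, Liu, Lü, Zhang, and Zhang [LLZZ] need finite codimension only at $\bar u$, given uniform continuity of the variations, and express it by a priori estimates. In [KRT] and [BKR] it is relaxed to nonempty interior in the closed affine hull. For a smooth map between Banach spaces and a point target, both finite codimension and this relaxation force $f'(\bar u)$ to have closed range. This excludes problems whose linearization can be solved only with a loss of derivatives. For linear systems one can renorm the reachable space [F2], but in a nonlinear problem that space depends on the point.

We measure regularity by a second norm on a subspace of $E$ and by a function $N$ on $V\times Y$. Let $B_\lambda$ be the part of $B$ where the second norm is at most $\lambda$. Let $\Delta_\lambda(p)$ be formed from the variations along which $N$ grows at rate at most $\lambda$. Our main result (Theorems 2.1 and 2.2) replaces (1.2) by

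$$B_\lambda\subset C\lambda^{b}\Delta_\lambda(p)+C\lambda^{-c}B+Q\qquad(\lambda\ge N(p)), \tag{1.3}$$

where $Q$ is compact and bounded in the second norm, and

$$b\ge0,\qquad c>0,\qquad b(b+c)<c. \tag{1.4}$$

Its relation to [FF] is as follows.

(a) If the two norms coincide and $N=1$ near the solution, we recover the theorem of [FF], with its transversality condition (Remark 2.3).

(b) In general we require $N$ to be finite at the solution, and the multiplier rule holds for the *tame limits* of variations defined in Section 2. In exchange, the linearization may have dense, nonclosed range, and the sets of variations may even be compact.

(c) As in [FF], the space $V$ needs no linear structure, $Y$ need not be convex, and only first-order variations are used.

(d) For every pair $b\ge0$, $c>0$ that violates (1.4), the result fails, already for a linear problem in Hilbert spaces (Theorem 3.1).

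The proof is an iteration of Nash–Moser type [N], [M], [H]. Such iterations have been used for controllability, for instance in [B]. The idea of avoiding second derivatives in them by means of the variational principle is due to Ekeland [E2] and to Ekeland and Séré [ES], who prove surjection theorems in graded linear spaces. Each of our steps combines the penalization of [FF] with an auxiliary time parameter, in the manner of the mean value inequalities of Clarke and Ledyaev [CL]. For twice differentiable tame maps and point targets, multiplier rules can be deduced from the classical Nash–Moser theorem, and we claim no novelty for that case. The contribution is the rule in the generality (c), with the exact range (1.4).

Sections 4 and 5 verify (1.3) for tame maps and for a quasilinear control system.

## 2. The Maximum Principle with Loss

We give $E$ an equivalent norm that is Fréchet differentiable away from zero, as is possible in every reflexive space [Tr]. Put $X=\mathbb R\times E$, with $\|(\eta,\xi)\|^2=\eta^2+\|\xi\|^2$ and closed unit ball $B$. The space $P=V\times Y$ is complete for the distance $d(u,u')+\|y-y'\|$, which we also call $d$. Let $\bar u$ solve (1.1), and set

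$$\bar p=(\bar u,f(\bar u)),\qquad g(u,y)=(f_0(u)-f_0(\bar u),\,f(u)-y).$$

A *grading* consists of a linear subspace $E^\sharp\subset E$ with a norm $\|\cdot\|_\sharp$, taken to be $+\infty$ outside $E^\sharp$, and a lower semicontinuous function $N\colon P\to[1,\infty]$ such that

$$N(\bar p)<\infty,\qquad \|f(u)-y\|_\sharp\le N(u,y)\quad((u,y)\in P). \tag{2.1}$$

We write $\|(\eta,\xi)\|_\sharp=\|\xi\|_\sharp$, $X^\sharp=\mathbb R\times E^\sharp$, and

$$B_\lambda=\{x\in B;\ \|x\|_\sharp\le\lambda\}.$$

Let $N(p)<\infty$ and $\lambda\ge1$. A vector $x\in X$ is a *$\lambda$-variation at $p$* if there are $h_k\to0+$ and $p_k\in P$ with

$$d(p_k,p)\le h_k,\qquad N(p_k)\le N(p)+\lambda h_k,\qquad \frac{g(p_k)-g(p)}{h_k}\to x\ \text{ weakly}. \tag{2.2}$$

The closed convex hull of the $\lambda$-variations is $\Delta_\lambda(p)$. It contains $0$ and increases with $\lambda$. If the two inequalities in (2.2) hold with $\tau h_k$ in place of $h_k$, then $x\in\tau\Delta_\lambda(p)$.

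Given a sequence $\{p^n\}$ with $N(p^n)<\infty$, we call $x\in X$ a *tame limit along $\{p^n\}$* if there are a constant $C$ and vectors $x_n\to x$ such that, for large $n$,

$$x_n\in C\Delta_{N(p^n)}(p^n),\qquad \|x_n\|_\sharp\le CN(p^n). \tag{2.3}$$

The numbers $N(p^n)$ need not be bounded.

**Theorem 2.1.** *Let $\bar u$ solve* (1.1), *let a grading be given, and let $b,c$ satisfy* (1.4). *Let $0<\delta_n\le1$, $\delta_n\to0$. Then there are $p^n\in P$, $\lambda_n\ge1$, and $\zeta_n=(\mu_n,z_n)\in X^*$ such that*

$$d(p^n,\bar p)\le\delta_n,\qquad N(p^n)\le\delta_n\lambda_n, \tag{2.4}$$

$$\mu_n\ge0,\qquad \sup_{x\in B_{\lambda_n}}\langle\zeta_n,x\rangle=1,\qquad \|\zeta_n\|\le\delta_n\lambda_n^{c}, \tag{2.5}$$

$$\langle\zeta_n,x\rangle\ge-\delta_n\lambda_n^{-b}\qquad(x\in\Delta_{\lambda_n}(p^n)). \tag{2.6}$$

*There are also $\zeta_n^0\in X^*$ with*

$$\|\zeta^0_n\|\le1,\qquad|\langle\zeta_n-\zeta_n^0,x\rangle|\le\|x\|_\sharp/\lambda_n\quad(x\in X^\sharp). \tag{2.7}$$

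*Every weak-star cluster point $(\mu,z)$ of $\{\zeta_n^0\}$ satisfies $\mu\ge0$ and*

$$\mu\eta+\langle z,\xi\rangle\ge0\quad\text{for every tame limit }(\eta,\xi)\text{ along }\{p^n\}. \tag{2.8}$$

**Proof.** In the first two steps $n$ is fixed and $\delta=\delta_n$. For $x=(\eta,\xi)$ write $x^+=(\max(\eta,0),\xi)$. Put $\tilde g=g+(t,0)$, where $t>0$ will be chosen in Step 2. Since $\bar u$ is optimal,

$$\tilde g(p)^+\ne0\qquad(p\in P). \tag{2.9}$$

*Step 1. An alternative.* Let $r>0$, $\lambda\ge1$, and $q\in P$ satisfy

$$\|\tilde g(q)^+\|\le r,\qquad N(q)\le r\lambda. \tag{2.10}$$

Set $\tau=r\lambda^b/\delta$ and $\varepsilon=r\lambda^{-c}/\delta$. We show that there is $p\in P$ with

$$d(p,q)\le4\tau,\qquad N(p)\le N(q)+4\tau\lambda, \tag{2.11}$$

for which one of the following holds:

(i) $\|\tilde g(p)^+\|\le5\varepsilon$;

(ii) some element of $X^*$ satisfies (2.5) and (2.6) with $(p^n,\lambda_n)=(p,\lambda)$.

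Put $w=\tilde g(q)^+$. By (2.1) and (2.10), $w\in rB_\lambda$. The function $\varphi(x)=(\varepsilon^2+\|x^+\|^2)^{1/2}$ is convex, Fréchet differentiable, Lipschitz with constant 1, and nondecreasing in the first coordinate. On $P\times[0,1]$, with the complete distance $d(p,p')/\tau+|s-s'|$, define

$$F(p,s)=\frac{\varphi(\tilde g(p)-sw)}{\varepsilon}+\frac{\max(N(p)-N(q),0)}{\tau\lambda}+4s .$$

This function is lower semicontinuous, its first term is at least 1, and $F(q,1)=5$. Ekeland's principle [E1] yields $(p,s)$ such that

$$F(p,s)+d(p,q)/\tau\le5, \tag{2.12}$$

$$F(p',s')\ge F(p,s)-d(p',p)/\tau-|s'-s|\quad\text{for all }(p',s'). \tag{2.13}$$

Inequality (2.12) gives (2.11). If $s=0$, it also gives (i).

Suppose that $s>0$, and let $\zeta=\varphi'(\tilde g(p)-sw)$. Then $\|\zeta\|\le1$ and the first component of $\zeta$ is nonnegative. Let $x$ be a $\lambda$-variation at $p$, with $p_k,h_k$ as in (2.2). Insert $p'=p_k$ and $s'=s-h_k/\tau$ in (2.13), and divide by $h_k/\tau$. The difference quotients in (2.2) are bounded, so Fréchet differentiability gives in the limit

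$$\varepsilon^{-1}\langle\zeta,\tau x+w\rangle+1-4\ge-2 .$$

Passing to the closed convex hull, we obtain

$$\langle\zeta,\tau x+w\rangle\ge\varepsilon\qquad(x\in\Delta_\lambda(p)). \tag{2.14}$$

Let $\sigma$ be the supremum of $\zeta$ on $B_\lambda$. Taking $x=0$ shows that $r\sigma\ge\langle\zeta,w\rangle\ge\varepsilon$. Therefore

$$\|\zeta/\sigma\|\le r/\varepsilon=\delta\lambda^c,\qquad \langle\zeta/\sigma,x\rangle\ge-r/\tau=-\delta\lambda^{-b}\quad(x\in\Delta_\lambda(p)),$$

and (ii) holds with $\zeta/\sigma$.

*Step 2. Iteration.* By (1.4) we can choose $\beta$ with $b<\beta<c/(b+c)$. Then $0<\beta<1$ and $b/(1-\beta)<c/\beta$. Choose $\kappa>1$ with $\kappa-1$ strictly between these last two numbers. This means that

$$\kappa\beta<\beta+c,\qquad 1+b-\beta<\kappa(1-\beta).$$

Let $L_{j+1}=L_j^\kappa$, with $L_0>1$ so large that $N(\bar p)\le L_0^{1-\beta}$ and, for all $j\geq 0$,

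$$\frac5\delta L_j^{-\beta-c}\le L_{j+1}^{-\beta},\qquad \frac5\delta L_j^{1+b-\beta}\le\min(L_{j+1}^{1-\beta},\delta L_j),\qquad \frac4\delta\sum_{i\ge0} L_i^{b-\beta}\le\delta. \tag{2.15}$$

Put $t=L_0^{-\beta}$ and $q_0=\bar p$. Then

$$\|\tilde g(q_j)^+\|\le L_j^{-\beta},\qquad N(q_j)\le L_j^{1-\beta} \tag{2.16}$$

holds for $j=0$. Given $q_j$ satisfying (2.16), apply Step 1 with $q=q_j$, $\lambda=L_j$, and $r=L_j^{-\beta}$. Call the resulting point $q_{j+1}$. By (2.11) and (2.15),

$$d(q_{j+1},q_j)\le\frac4\delta L_j^{b-\beta},\qquad d(q_{j+1},\bar p)\le\delta,\qquad N(q_{j+1})\le\min(L_{j+1}^{1-\beta},\delta L_j).$$

If (ii) occurs, then (2.4)–(2.6) hold with $p^n=q_{j+1}$ and $\lambda_n=L_j$. Otherwise (i) and (2.15) give (2.16) for $j+1$, and we continue.

If the process never stopped, $\{q_j\}$ would be a Cauchy sequence. By continuity and (2.16), its limit would contradict (2.9). This proves (2.4)–(2.6).

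*Step 3. Passage to the limit.* By (2.5),

$$|\langle\zeta_n,x\rangle|\le\|x\|+\|x\|_\sharp/\lambda_n\qquad(x\in X^\sharp).$$

By the Hahn–Banach theorem, the functional $(x,x)\mapsto\langle\zeta_n,x\rangle$ extends to $X\times X^\sharp$ under the bound $\|x\|+\|x'\|_\sharp/\lambda_n$. The restriction $\zeta_n^0$ of the extension to $X\times\{0\}$ satisfies (2.7). Taking $x=(1,0)$ shows that its first component is $\mu_n$, so $\mu\ge0$.

Let $x_n\to x$ satisfy (2.3). Since $N(p^n)\le\delta_n\lambda_n\le\lambda_n$, (2.6) and (2.7) give $\langle\zeta^0_n,x_n\rangle\ge-2C\delta_n$. Hence $\liminf\langle\zeta_n^0,x\rangle\ge0$, which proves (2.8). ∎

The gain over [FF, Theorem 2.1] is that $\zeta_n$ is normalized on the smaller set $B_{\lambda_n}$, while the error in (2.6) carries the factor $\lambda_n^{-b}$. A weaker hypothesis therefore keeps the limit from vanishing.

A sequence $\{p^n\}$ with $N(p^n)<\infty$ has *finite codimension with loss $(b,c)$* if there are a constant $C$ and a compact set $Q\subset X$, on which $\|\cdot\|_\sharp$ is bounded, such that

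$$B_\lambda\subset C\lambda^b\Delta_\lambda(p^n)+C\lambda^{-c}B+Q \tag{2.17}$$

for all large $n$ and all $\lambda\ge N(p^n)$. Both $C$ and $Q$ may depend on the sequence.

**Theorem 2.2.** *In the setting of Theorem 2.1, assume that every sequence $\{p^n\}$ with $d(p^n,\bar p)\le\delta_n$ and $N(p^n)<\infty$ has finite codimension with loss $(b,c)$. Then every cluster point $(\mu,z)$ in* (2.8) *is nonzero.*

**Proof.** The set $B_{\lambda_n}$ is symmetric, so the infimum of $\zeta_n$ on it is $-1$. Apply $\zeta_n$ to (2.17) with $\lambda=\lambda_n$. By (2.5)–(2.7),

$$-1\ge-2C\delta_n+\min_{q\in Q}\langle\zeta_n^0,q\rangle-\lambda_n^{-1}\sup_{q\in Q}\|q\|_\sharp .$$

Here $\lambda_n\ge1/\delta_n\to\infty$. Since $Q$ is compact, the function $\zeta\mapsto\min_{q\in Q}\langle\zeta,q\rangle$ is weak-star continuous on bounded sets. Its value at $(\mu,z)$ is therefore at most $-1$. ∎

**Remark 2.3.** We check that the theorem of [FF] is included. Let $E$ be a Hilbert space, and take $E^\sharp=E$ with the same norm and $N(u,y)=\max(1,\|f(u)-y\|)$. Then $B_\lambda=B$. Near $\bar p$ we have $N=1$, and $\Delta_\lambda(p)=\Delta(p)$ does not depend on $\lambda$. Thus $\|\zeta_n\|=1$, and $\{\zeta_n\}$ has the same cluster points as $\{\zeta_n^0\}$.

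Let $p^n=(u^n,y^n)\to\bar p$. Denote by $\partial(f_0,f)$ the variation set of [FF] and by $K_Y$ the contingent cone. For large $n$ we have $\overline{\rm conv}\,\partial(f_0,f)(u^n)\subset\Delta(p^n)$, and

$$D_n:=\overline{\rm conv}\,\partial(f_0,f)(u^n)-\{0\}\times\overline{\rm conv}(K_Y(y^n)\cap B(0,\rho))\subset(2+\rho)\Delta(p^n).$$

Either hypothesis of [FF, Theorem 2.4] provides a closed subspace $H$ of finite codimension and subsets of $\overline{D_n}$ with two properties. Their projections on $H$ contain a fixed ball of $H$, with center $x_0$ and radius $r$. Their projections on $H^\perp$ are bounded by some $R$. Hence

$$rB\subset\overline{D_n}-x_0+(R+r)(B\cap H^\perp),$$

and (2.17) holds with $b=0$ and any $c>0$.

Every element of $\liminf\overline{\rm conv}\,\partial(f_0,f)(u^n)$ is a tame limit. So is $(0,-w)$ for every $w$ in the Clarke tangent cone to $Y$ at $f(\bar u)$. Indeed, the numbers

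$$\varepsilon_n=1/n+\limsup_{h\to0+}h^{-1}{\rm dist}(y^n+hw,Y)$$

tend to zero. Weak compactness of the difference quotients gives $w^n$ with $\|w^n-w\|\le\varepsilon_n$ and $(0,-w^n)\in(\|w\|+\varepsilon_n)\Delta(p^n)$. Thus (2.8) contains both the multiplier inequality of [FF] and the statement that $z$ is a Clarke normal to $Y$.

**Remark 2.4.** Theorems 2.1 and 2.2 remain valid in an arbitrary Banach space if the $\Delta_\lambda(p)$ are replaced by preassigned convex sets of *strong* limits in (2.2), containing $0$ and increasing with $\lambda$. Only the derivation of (2.14) changes. From (2.13), the directional derivative of $\varphi$ is at least $\varepsilon$ on $\tau\Delta_\lambda(p)+w$. The minimax theorem, applied on the weak-star compact subdifferential of $\varphi$, then gives a subgradient satisfying (2.14).

## 3. Optimality of the Exponents

**Theorem 3.1.** *Let $b\ge0$, $c>0$, and $b(b+c)\ge c$. There is a problem* (1.1) *with separable Hilbert spaces $V,E$, bounded linear maps $f_0,f$, target $Y=\{0\}$, and solution $\bar u=0$, together with a grading, that has the following properties. Inclusion* (1.3) *holds with $Q=\{0\}$ and a fixed $C$ wherever $N(p)<\infty$. The tame limits along any sequence of such points are dense in $X$. In particular, only $(\mu,z)=0$ satisfies* (2.8).

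**Proof.** Inclusion (1.3) becomes weaker as $b$ increases. We may therefore assume that $b(b+c)=c$, so that $0<b<1$.

Let $D=\{1,2,4,\dots\}$, and let $\mathcal T$ be the set of finite words in the alphabet $D$, including the empty word $\varnothing$. For $a\neq\varnothing$ let $\lambda(a)$ be the last letter of $a$. Put

$$\omega(a)=\lambda(a)^{1+b+c},\qquad\omega(\varnothing)=0,\qquad \theta(a,\nu)=1/\max(1,\omega(a)/\nu)\quad(\nu\in D).$$

Summing separately over $\nu\le\omega(a)$ and $\nu>\omega(a)$, we find a constant $A>0$ with

$$\sum_{\nu\in D}\nu^{-2b}\theta(a,\nu)^2\le A^2\omega(a)^{-2b}=A^2\lambda(a)^{-2(b+c)}\qquad(a\ne\varnothing). \tag{3.1}$$

Take $V=E=\ell^2(\mathcal T\setminus\{\varnothing\})$. Identify $X$ with $\ell^2(\mathcal T)$, the coordinate $\varnothing$ being the cost. Define $G=(f_0,f)$ by

$$(Gu)_a=\sum_{\nu\in D}\nu^{-b}\theta(a,\nu)u_{a\nu}-2A\lambda(a)^{-b-c}u_a,$$

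where the last term is omitted for $a=\varnothing$. Put $\|x\|_\sharp^2=\sum_a\omega(a)^2x_a^2$ and $(\Lambda u)_a=\lambda(a)u_a$.

We have $\sum_\nu\nu^{-2b}<\infty$ and $\omega(a)\theta(a,\nu)\le\nu$. The Cauchy–Schwarz inequality therefore shows that $G$ is bounded and that $\|Gu\|_\sharp\le C_0\|\Lambda u\|$. Thus $N(u)=1+C_0\|\Lambda u\|$ defines a grading.

If $f(u)=0$, then (3.1) gives $4u_a^2\le\sum_\nu u_{a\nu}^2$ for all $a\ne\varnothing$. Summation yields $4\|u\|^2\le\|u\|^2$. Hence $0$ is the only feasible point, and it solves (1.1).

Moving along straight lines, we see that

$$Gv\in\max(\|v\|,\,C_0\|\Lambda v\|/\lambda)\,\Delta_\lambda(p) \tag{3.2}$$

whenever $N(p)$ and $\|\Lambda v\|$ are finite. Given $w\in B_\lambda$, choose $\nu\in D$ with $\lambda\le\nu<2\lambda$. Define $v$ by $v_{a\nu}=\nu^bw_a/\theta(a,\nu)$ for $a\in\mathcal T$, all other coordinates being zero. Then

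$$\|v\|^2\le\nu^{2b}(\|w\|^2+\|w\|_\sharp^2/\nu^2)\le2\nu^{2b},\qquad \Lambda v=\nu v,$$

$$\|Gv-w\|=2A\nu^{-b-c}\|v\|\le3A\nu^{-c}.$$

Together with (3.2), this proves (1.3) with $Q=\{0\}$.

By (3.2), every $Gv$ with $\|\Lambda v\|<\infty$ is a tame limit along every sequence. These vectors form a linear space. Letting $\lambda\to\infty$ in the last estimate shows that its closure contains every finitely supported $w\in B$. It is therefore dense. ∎

## 4. Problems Described by Tame Maps

Let $\Lambda\ge I$ be a self-adjoint operator in a Hilbert space, and let $F_s=D(\Lambda^s)$ with $\|v\|_s=\|\Lambda^sv\|$. Fix a loss $\ell>0$ and an index $k>4\ell$. Let $V$ be a closed ball of $F_\ell$ centered at $\bar u\in F_{k+\ell}$, and let $E^\sharp$ be a Hilbert space continuously embedded in $E$.

We assume that $f_0,f$ are continuous and Gâteaux differentiable, with derivatives strongly continuous at $\bar u$. Put $M(u)=1+\|u\|_{k+\ell}$. For $u\in V\cap F_{k+\ell}$ we require, with a constant $C_0\ge1$,

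$$|f_0'(u)v|\le C_0\|v\|_0,\qquad\|f'(u)v\|\le C_0\|v\|_\ell, \tag{4.1}$$

$$\|f(u)\|_\sharp\le C_0M(u),\qquad\|f'(u)v\|_\sharp\le C_0M(u)\|v\|_{k+\ell}. \tag{4.2}$$

Finally, let $Q_0$ be a closed ball about $0$ in a finite-dimensional subspace of $E^\sharp$. We require that for each such $u$ and each $\xi\in E^\sharp$ there be $v\in F_k$ with

$$\xi-f'(u)v\in\|\xi\|Q_0,\qquad\|v\|_0\le C_0\|\xi\|,\qquad\|v\|_k\le C_0(\|\xi\|_\sharp+M(u)\|\xi\|). \tag{4.3}$$

**Theorem 4.1.** *Under these assumptions, let $\bar u$ solve* (1.1), *where $Y$ is closed and convex and $Y\cap E^\sharp$ is dense in $Y$. Then there is $(\mu,z)\ne0$ in $[0,\infty)\times E^*$ with*

$$\mu f_0'(\bar u)+f'(\bar u)^*z=0,\qquad\langle z,y-f(\bar u)\rangle\le0\quad(y\in Y).$$

**Proof.** Use the grading $N(u,y)=C_0M(u)+\|y\|_\sharp$. It is lower semicontinuous because balls in $F_{k+\ell}$ and $E^\sharp$ are weakly compact. If $p=(u,y)$ is near $\bar p$ and $N(p)<\infty$, then

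$$(f_0'(u)v,f'(u)v)\in C(\|v\|_\ell+\|v\|_{k+\ell}/\lambda)\,\Delta_\lambda(p)\qquad(v\in F_{k+\ell}). \tag{4.4}$$

Let $\lambda\ge N(p)$ and $(\eta,\xi)\in B_\lambda$. Take $v$ from (4.3), so that $\|v\|_0\le C$ and $\|v\|_k\le C\lambda$. Let $\tilde v$ be its spectral projection on $\{\Lambda^\ell\le\lambda^{1/2}\}$. Then

$$\|\tilde v\|_0\le C,\qquad\|\tilde v\|_\ell\le C\lambda^{1/2},\qquad\|\tilde v\|_{k+\ell}\le C\lambda^{3/2},\qquad\|v-\tilde v\|_\ell\le C\lambda^{-c},$$

where $c=(k-\ell)/(2\ell)-1>1/2$. Write

$$(\eta,\xi)=(f_0'(u)\tilde v,f'(u)\tilde v)+(0,f'(u)(v-\tilde v))+(\eta-f_0'(u)\tilde v,\ \xi-f'(u)v).$$

By (4.1), (4.3), and (4.4), this gives (1.3) with $b=1/2$ and $Q=[-C,C]\times Q_0$. Since $c>1/2$, condition (1.4) holds. Theorem 2.2 therefore yields a nonzero multiplier along a sequence $p^n=(u^n,y^n)$.

By (4.2), (4.4), and strong continuity, $(f_0'(\bar u)v,f'(\bar u)v)$ is a tame limit for every $v\in F_{k+\ell}$. For $y\in Y\cap E^\sharp$, the path $(u^n,y^n+h(y-y^n))$ has bounded speed, and $N$ grows along it at rate at most $\|y\|_\sharp$. Also $\|y^n-y\|_\sharp\le N(p^n)+\|y\|_\sharp$. So $(0,f(\bar u)-y)$ is a tame limit. The conclusion follows from (2.8) and density. ∎

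Below we use the following Sobolev inequalities on the torus $\mathbb T^n$ [T, Chapter 13]. For integers $j\ge i>n/2$,

$$\|\alpha\beta\|_{H^j}\le C(\|\alpha\|_{H^j}\|\beta\|_{H^i}+\|\alpha\|_{H^i}\|\beta\|_{H^j}),\qquad\|A(\alpha)\|_{H^j}\le C(1+\|\alpha\|_{H^j}). \tag{4.5}$$

In the second, $A$ is smooth near a fixed compact set containing the values of $\alpha$.

**Example 4.2.** Let $n\ge2$. For $u\colon\mathbb T^n\to\mathbb R^q$ let $f(u)=(\partial_\alpha u\cdot\partial_\beta u)_{\alpha\le\beta}$ be the induced metric, and let $Y=\{f(\bar u)\}$. Suppose that $\bar u$ is smooth and *free*: its first and second partial derivatives are linearly independent at each point. Fix an integer $i>n/2$ and take

$$F_s=H^{i+s},\qquad\ell=2,\qquad k=9,\qquad E=H^i,\qquad E^\sharp=H^{i+9}.$$

Let $V$ be a small ball, and let $f_0$ be of class $C^1$ on $H^i$. Following Nash [N], take the solution of least norm of the algebraic system

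$$\partial_\alpha u\cdot v=0,\qquad-2\,\partial_\alpha\partial_\beta u\cdot v=\xi_{\alpha\beta}.$$

It has the form $v=A(Du,D^2u)\xi$ with $A$ smooth, and it satisfies $f'(u)v=\xi$. Thus (4.1)–(4.3) follow from (4.5), with $Q_0=\{0\}$.

In contrast, (1.2) fails for $f\colon H^s\to H^{s'}$ whenever $s>n/2+1$ and $0\le s'\le s-1$. The functionals

$$z_\nu(\xi)=\nu^{s'}\int\xi_{11}\sin(\nu x_2)\,dx\qquad(\nu=1,2,\dots)$$

tend weakly to zero in $(H^{s'})^*$, with norms bounded away from zero. Integration by parts in $x_1$ gives

$$|z_\nu(f'(\bar u)v)|=2\nu^{s'}\Big|\int\partial_1^2\bar u\cdot v\,\sin(\nu x_2)\,dx\Big|\le C\nu^{s'-s}\|v\|_{H^s}.$$

This contradicts (1.2) at $\bar p$. It also shows that the range of $f'(\bar u)$, which is dense, is not closed.

## 5. A System Described by a Quasilinear Equation

In this section $\|\cdot\|_j$ is the norm of $H^j=H^j(\mathbb T)$. Consider

$$y_t+yy_x=\chi(x)u(t,x),\qquad y(0)=y^0\in H^6,\qquad y(T)=y^1, \tag{5.1}$$

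where $\chi\ge0$ is smooth. The control set $U$ is a bounded subset of $H^1$ in which $U\cap H^6$ is dense. A control $u\in L^1(0,T;H^2)$ is admissible if $u(t)\in U$ a.e. and (5.1) has a solution in $C([0,T];H^2)$. The cost is

$$f_0(u)=\int_0^T\{\tfrac12\|y(t)-y_d\|_0^2+L(u(t))\}\,dt,$$

where $y_d\in L^2(\mathbb T)$ and $L\colon U\to\mathbb R$ is bounded and continuous. Neither convexity of $U$ nor differentiability of $L$ is assumed.

**Theorem 5.1.** *Let $\bar u\in L^1(0,T;H^6)$ be optimal, with trajectory $\bar y$. Assume that there are $r>0$ and a measurable set $I\subset[0,T]$ such that*

(a) *for $t\in I$, the set $U$ contains the closed $H^1$-ball of radius $r$ about $\bar u(t)$;*

(b) *$\int_I\chi(x(t))\,dt>0$ for every solution of $x'=\bar y(t,x)$.*

*Then there is $z\in H^{-1}$ such that the adjoint state, defined by duality from*

$$z_t+\bar yz_x=-(\bar y-y_d),\qquad z(T)=z,$$

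*satisfies, for almost every $s$,*

$$L(\bar u(s))+\langle z(s),\chi\bar u(s)\rangle=\min_{v\in U}\{L(v)+\langle z(s),\chi v\rangle\}. \tag{5.2}$$

**Proof.** *Step 1. The setting.* We use the standard Sobolev theory of first-order equations [T, Chapter 16], [BCD, Chapters 3 and 4]. The initial value problem in (5.1) has a unique local $H^2$ solution. It continues while $\|y\|_2$ stays bounded, and it inherits $H^6$ regularity from the data, with

$$\tfrac{d}{dt}\|y\|_6\le C\|y\|_2\|y\|_6+\|\chi u\|_6 .$$

For $j\ge1$ and $y\in C([0,T];H^{j+1})$, the equations $\omega_t+(y\omega)_x=\gamma$ and $\omega_t+y\omega_x=\gamma$ are well posed in $H^j$ in both time directions, with

$$\big|\tfrac d{dt}\|\omega\|_j\big|\le C(\|y\|_2\|\omega\|_j+\|y\|_{j+1}\|\omega\|_1)+\|\gamma\|_j. \tag{5.3}$$

Let $V$ be a small closed ball about $\bar u$ in the set of $U$-valued elements of $L^1(0,T;H^2)$, for the complete distance

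$$d(u,u')={\rm meas}\{t;\ u(t)\ne u'(t)\}+\int_0^T\|u-u'\|_2\,dt.$$

The difference $e=y-\bar y$ obeys the energy inequality

$$\tfrac d{dt}\|e\|_2\le C(\|\bar y\|_3+\|e\|_2)\|e\|_2+\|\chi(u-\bar u)\|_2 .$$

Hence the trajectory $y(t,u)$ exists on $[0,T]$ for $u\in V$, and

$$\|y(t,u)-\bar y(t)\|_2\le Cd(u,\bar u). \tag{5.4}$$

Take $E=H^1$, $f(u)=y(T,u)$, and $Y=\{y^1\}$, and identify $P$ with $V$. The difference $e$ of two trajectories $y,y'$ solves

$$e_t+(\tfrac12(y+y')e)_x=\chi(u-u'). \tag{5.5}$$

So $f$ and $f_0$ are continuous, by (5.3) with $j=1$. For large $C_0$,

$$E^\sharp=H^5,\qquad N(u)=C_0\Big(1+\int_0^T\|u\|_6\,dt\Big)$$

is a grading, and $\|y(t,u)\|_6\le N(u)$. Lower semicontinuity of $N$ follows from Fatou's lemma.

Let $S(t,s;u)$ be the solution operator of $\omega_t+(y(\cdot,u)\omega)_x=0$. By (5.3),

$$\|S(t,s;u)\xi\|_1\le C\|\xi\|_1,\qquad\|S(t,s;u)\xi\|_5\le C(\|\xi\|_5+N(u)\|\xi\|_1). \tag{5.6}$$

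For $\xi\in H^2$, subtracting the two equations and using (5.3) and (5.4) gives

$$\|S(t,s;u)\xi-S(t,s;\bar u)\xi\|_1\le Cd(u,\bar u)\|\xi\|_2. \tag{5.7}$$

*Step 2. Spike variations.* Let $u$ lie in the open ball, with $N(u)<\infty$. Let $s\in(0,T)$ be a Lebesgue point of $u$, in $H^6$, and of $L(u(\cdot))$. Given $v\in U\cap H^6$, let $u_h$ equal $v$ on $(s-h,s]$ and $u$ elsewhere.

By (5.5) and (5.3), $e=y(\cdot,u_h)-y(\cdot,u)$ is $O(h)$ in $H^2$. It also solves

$$e_t+(y(\cdot,u)e)_x=\chi(u_h-u)-ee_x,$$

and $ee_x$ is $O(h^2)$ in $H^1$. By Duhamel's formula, $(g(u_h)-g(u))/h$ tends to $x(s,v;u)=(\eta,\xi)$, where

$$\xi=S(T,s;u)\chi(v-u(s)),$$

$$\eta=L(v)-L(u(s))+\int_s^T\langle y(t,u)-y_d,\,S(t,s;u)\chi(v-u(s))\rangle\,dt .$$

The definitions of $d$ and $N$ give, for $\lambda\ge1$,

$$x(s,v;u)\in C(1+\|v-u(s)\|_2+\|v-u(s)\|_6/\lambda)\,\Delta_\lambda(u). \tag{5.8}$$

*Step 3. Verification of* (1.3). Let $J=\{t\in I;\ u(t)=\bar u(t)\}$, and let $\rho$ solve

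$$\rho_t+y(\cdot,u)\rho_x=\chi 1_J,\qquad\rho(0)=0 .$$

The values of $\rho(T)$ are the integrals of $\chi$ over $J$ along characteristics. By (b), compactness of $\mathbb T$, and (5.4), they have a positive lower bound independent of $u$, provided $V$ is small. By (5.3), $\|\rho(T)\|_1\le C$ and $\|\rho(T)\|_5\le CN(u)$.

Let $\lambda\ge N(u)$ and $(\eta,\xi)\in B_\lambda$. Put $\omega(t)=S(t,T;u)(\xi/\rho(T))$. By (4.5) and (5.6), $\|\omega(t)\|_1\le C_1$ and $\|\omega(t)\|_5\le C\lambda$. Since

$$(\rho\omega)_t+(y\rho\omega)_x=\chi1_J\omega,$$

we have

$$\xi=\int_JS(T,s;u)\chi\omega(s)\,ds. \tag{5.9}$$

Let $\tilde\omega(s)$ be the truncation of the Fourier series of $\omega(s)$ at frequency $\lambda^{1/2}$. Then

$$\|\tilde\omega\|_1\le C_1,\qquad\|\tilde\omega\|_2\le C\lambda^{1/2},\qquad\|\tilde\omega\|_6\le C\lambda^{3/2},\qquad\|\omega-\tilde\omega\|_1\le C\lambda^{-1}.$$

By (a), $v(s)=u(s)+(r/C_1)\tilde\omega(s)$ lies in $U\cap H^6$ for almost all $s\in J$. Since $\Delta_\lambda(u)$ is closed and convex, (5.8) gives

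$$\frac{C_1}{r}\int_Jx(s,v(s);u)\,ds\in C\lambda^{1/2}\Delta_\lambda(u).$$

The first component of this vector is bounded independently of $u$ and $\lambda$. By (5.9), the second is within $C\lambda^{-1}$ of $\xi$. Thus (1.3) holds with $(b,c)=(1/2,1)$ and $Q=[-C,C]\times\{0\}$. These exponents satisfy (1.4).

*Step 4. Conclusion.* Apply Theorems 2.1 and 2.2 with $\sum\delta_n<\infty$. We obtain controls $u^n$ and a multiplier $(\mu,z)\ne0$.

By the Borel–Cantelli lemma, as in [FF, Lemma 4.2], almost every $s$ satisfies $u^n(s)=\bar u(s)\in H^6$ for all large $n$. Almost every $s$ is also a Lebesgue point, as in Step 2, for all the $u^n$. For such $s$ and every $v\in U\cap H^6$, (5.6)–(5.8) show that $x(s,v;\bar u)$ is a tame limit. Hence

$$\langle(\mu,z),x(s,v;\bar u)\rangle\ge0. \tag{5.10}$$

By density and continuity, this extends to all $v\in U$.

If $\mu=0$, then (a) and (5.10) give $\langle z,S(T,s;\bar u)\chi\omega\rangle=0$ for almost all $s\in I$ and all $\omega\in H^1$. Identity (5.9) with $u=\bar u$ then shows that $z$ vanishes on $H^5$, so $z=0$. This is a contradiction, and we may take $\mu=1$. Inequality (5.10) is now (5.2), with

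$$z(s)=S(T,s;\bar u)^*z+\int_s^TS(t,s;\bar u)^*(\bar y(t)-y_d)\,dt. \qquad ∎$$

**Remark 5.2.** By (5.4), the variations of $f$ at $\bar u$ are bounded in $H^2$, so they form a relatively compact subset of $E=H^1$. Thus (1.2) fails in this setting, although (1.3) holds. The loss comes from the term $y_x\omega$ in the linearized equation, which has one derivative fewer than the trajectory.
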